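# A Balancing Proof of the 2n − 1 Theorem for Metrical Task Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borodin, Linial, and Saks proved that the deterministic competitive ratio of every metrical task system with $n$ states is exactly $2n-1$, when arbitrary tasks are allowed. A short, self-contained proof is given in which one construction yields both bounds. The cost of any on-line algorithm is divided among $2n-1$ accounts. Against a suitable taskmaster, every account is at least the optimal off-line cost, less a constant. If the algorithm always charges the account that would be smallest after the charge, every account is at most the optimal off-line cost, plus a constant.

The first statement is a form of a known averaging argument. The second is proved by a single induction, which replaces the usual work function analysis. The same induction gives the known upper bound for asymmetric transition costs that satisfy the triangle inequality.

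**Key Words and Phrases:** Balance algorithm, competitive analysis, metrical task systems, on-line algorithms

## 1. *Introduction*

A system that can be reconfigured while it works must repeatedly decide whether a cheaper way of doing the present job is worth the price of switching to it. Task systems were introduced by Borodin, Linial, and Saks [2] as a general model of such decisions. As in the work of Sleator and Tarjan [8], a strategy is judged against the best schedule that could have been chosen in hindsight.

A *task system* $(S,d)$ has a set $S$ of $n$ states and finite transition costs $d(x,y)$. These satisfy the triangle inequality, with $d(x,x)=0$ and $d(x,y)>0$ for $x\ne y$. The system is *metrical* if $d$ is symmetric. We write $\Delta$ for the largest transition cost. A *task* is any function $T:S\to[0,\infty]$ that is finite in at least one state. Given an initial state $s_0$ and tasks $\mathbf T=T^1\cdots T^m$, a *schedule* is a sequence of states $\sigma(0)=s_0,\sigma(1),\ldots,\sigma(m)$, and its cost is

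$$\sum_{i=1}^m \bigl[d(\sigma(i-1),\sigma(i))+T^i(\sigma(i))\bigr].$$

Let $c_0(\mathbf T)$ be the least cost of a schedule. An *on-line algorithm* $A$, always deterministic in this paper, picks $\sigma(i)$ from $s_0$ and $T^1,\ldots,T^i$ alone. Its cost is written $c_A(\mathbf T)$. For $w>0$, the algorithm is *$w$-competitive* if there is a constant $K$ with $c_A(\mathbf T)\le w\,c_0(\mathbf T)+K$ for all $\mathbf T$. The *competitive ratio* $w(S,d)$ is the infimum of the $w$ for which such an algorithm exists. Our purpose is to give a simpler proof of the main theorem of [2].

**THEOREM 1.1** [2]. *Every metrical task system with $n$ states has $w(S,d)=2n-1$, and some on-line algorithm attains this ratio.*

For $d$ not necessarily symmetric, let $\psi(d)$ be the least number $\psi\ge1$ such that every closed walk in $S$ costs at most $\psi$ times as much as its reversal. The proof also gives the companion result.

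**THEOREM 1.2** [2]. *Every task system with $n$ states has a $(2n-1)\psi(d)$-competitive on-line algorithm.*

The algorithm of [2] runs in continuous time and is then discretized. The simplest earlier proof that we know has two separate parts; see Borodin and El-Yaniv [1, Chap. 9] and, for work functions, Chrobak and Larmore [4]. The lower bound compares the on-line algorithm with $2n-1$ other schedules at once, by the averaging method of Manasse, McGeoch, and Sleator [7]. The upper bound tracks the off-line optimum by dynamic programming and analyzes the work function algorithm with a potential.

Our observation is that the construction in the first part makes the second part unnecessary. The $2n-1$ comparison schedules become tokens that the algorithm moves itself, and it chooses among them by the balance rule that [7] uses for $k$ servers on $k+1$ points. We know of no earlier use of that rule to obtain the ratio $2n-1$ for arbitrary tasks. The lower bound is the known one, with a small change in the choice of tasks.

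Section 2 introduces the tokens. Sections 3 and 4 prove the lower and upper bounds, without using any outside result. Section 5 compares the argument with earlier work.

## 2. *Tokens and Accounts*

Put one token on $s_0$ and two on every other state, $2n-1$ in all. Each token has an *account*, initially $0$. Suppose that in round $i$ the algorithm goes from state $x$ to state $y$, where $y=x$ is allowed, and processes $T^i$ there. We record this as follows:

> Choose a token on $y$, move it to $x$, and add $T^i(y)+d(y,x)$ to its account.

The algorithm and the token have exchanged places. Hence there is always one token on the algorithm's state and two on every other state. In particular, *no state is ever without a token*, so the rule can be applied to any algorithm. Conversely, a rule for choosing tokens defines an algorithm, which goes to the state of the chosen token.

Let $p_i(g)$ and $a_i(g)$ be the position and the account of token $g$ after round $i$. If $d$ is symmetric, the charge in each round is exactly what the algorithm pays. Thus, for $\mathbf T=T^1\cdots T^m$,

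$$c_A(\mathbf T)=\sum_g a_m(g). \tag{2.1}$$

It remains to compare a single account with $c_0(\mathbf T)$.

## 3. *A Halving Taskmaster and the Lower Bound*

Fix an on-line algorithm $A$ for a metrical task system. Like the cruel taskmaster of [2], ours puts a cost only on the state that $A$ occupies, but it halves this cost whenever $A$ moves. That is, if $A$ has changed state $k$ times before round $i$, then $T^i$ equals $2^{-k}$ on the current state of $A$ and $0$ elsewhere.

**LEMMA 3.1.** *For these tasks, every token $g$ and every $m\ge1$ satisfy*

$$a_m(g)\ge c_0(T^1\cdots T^m)-\Delta-2.$$

PROOF. Write $p_i=p_i(g)$. The schedule that starts at $s_0$ and processes each $T^i$ in state $p_{i-1}$ shows that

$$c_0(T^1\cdots T^m)\le \Delta+\sum_{i=1}^m\bigl[T^i(p_{i-1})+d(p_{i-1},p_i)\bigr].$$

The terms for the rounds in which $g$ is chosen add up to $a_m(g)$. In any other round $g$ stays put, so its term is $0$ unless $g$ is the lone token on the state of $A$. In that case, since $g$ is not chosen, $A$ changes state. These terms therefore add up to at most $1+\frac12+\frac14+\cdots=2$. □

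PROOF OF THE LOWER BOUND IN THEOREM 1.1. Suppose that $A$ is $w$-competitive with constant $K$. By (2.1) and Lemma 3.1, every prefix $\mathbf T$ of the taskmaster's sequence satisfies

$$c_A(\mathbf T)\le w\,c_0(\mathbf T)+K\le \frac{w}{2n-1}\,c_A(\mathbf T)+w(\Delta+2)+K.$$

The cost of $A$ on these prefixes is unbounded. Indeed, either $A$ moves infinitely often, paying at least $\min_{x\ne y}d(x,y)$ each time, or it eventually stays put and pays the same positive amount in every round. Hence $w\ge2n-1$. □

## 4. *A Balancing Algorithm and the Upper Bound*

The algorithm $B$ is defined by one rule, with ties broken in any fixed way:

> Choose the token whose account would be smallest after being charged.

Explicitly, if $B$ is in state $x$ when $T^i$ arrives, it chooses a token $g$ minimizing

$$a_{i-1}(g)+T^i(p_{i-1}(g))+d(p_{i-1}(g),x).$$

This algorithm is on-line. The next lemma does not require $d$ to be symmetric.

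**LEMMA 4.1.** *Let $\tau$ be any schedule for $T^1\cdots T^m$, and let $C_i$ be its cost on the first $i$ tasks. Under algorithm $B$, every token $g$ and every $0\le i\le m$ satisfy*

$$a_i(g)\le C_i+d(\tau(i),p_i(g)).$$

PROOF. We use induction on $i$; for $i=0$ the accounts are zero. Let $i\ge1$ and put $z=\tau(i)$. By the induction hypothesis and the triangle inequality, every token $h$ satisfies

$$a_{i-1}(h)\le C_{i-1}+d(\tau(i-1),z)+d(z,p_{i-1}(h)).$$

Adding $T^i(z)$ to both sides gives

$$a_{i-1}(h)+T^i(z)\le C_i+d(z,p_{i-1}(h)). \tag{4.1}$$

Since $T^i(z)\ge0$, this proves the claim for the tokens not chosen in round $i$, whose accounts and positions do not change.

The chosen token $g$ ends the round on the state $x$ at which $B$ began it. Some token $h$ began the round on $z$, and $B$ could have chosen $h$. By the choice of $g$, and then by (4.1) with $p_{i-1}(h)=z$,

$$a_i(g)\le a_{i-1}(h)+T^i(z)+d(z,x)\le C_i+d(z,x).\qquad\square$$

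PROOF OF THE UPPER BOUND IN THEOREM 1.1. Take $\tau$ optimal in Lemma 4.1. Then every account is at most $c_0(\mathbf T)+\Delta$, and (2.1) gives

$$c_B(\mathbf T)\le(2n-1)\bigl(c_0(\mathbf T)+\Delta\bigr).\qquad\square$$

This completes the proof of Theorem 1.1. Symmetry entered only through (2.1), so little more is needed for general task systems.

PROOF OF THEOREM 1.2. Let $\sigma$ be the schedule of $B$, and write $\psi=\psi(d)$. The definition of $\psi$, applied to the closed walk $\sigma(0),\ldots,\sigma(m),\sigma(0)$, gives

$$\sum_{i=1}^m d(\sigma(i-1),\sigma(i))\le\psi\Bigl(\Delta+\sum_{i=1}^m d(\sigma(i),\sigma(i-1))\Bigr).$$

The accounts add up to the processing costs of $B$ plus the reversed transition costs on the right. Since $\psi\ge1$, Lemma 4.1 yields

$$c_B(\mathbf T)\le\psi\Bigl(\Delta+\sum_g a_m(g)\Bigr)\le(2n-1)\psi\,c_0(\mathbf T)+2n\psi\Delta.\qquad\square$$

## 5. *Conclusion*

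Both halves of Theorem 1.1 come from the identity (2.1), and the number $2n-1$ counts its terms. The proof also explains why there are two tokens per state. The off-line schedule may be in any state, including the one that the algorithm occupies, and Lemma 4.1 needs a token there.

To see what has been saved, consider the work function proof in its most economical form. It defines $W_i(x)$ as the least cost of processing $i$ tasks and then moving to $x$, and proceeds in four steps:

1. Establish the recurrence $W_i(x)=\min_y\{W_{i-1}(y)+T^i(y)+d(y,x)\}$.
2. Show that $W_i(x)$ is 1-Lipschitz in $x$ and nondecreasing in $i$.
3. Move from $x$ to a minimizing $y$, and express the cost of the round as $W_i(x)-W_{i-1}(y)$.
4. Rearrange the total into two increments of $W$ per round, bound each by the increase of the potential $\sum_x W_i(x)$, and telescope.

The same potential is used in more recent work, such as [3]. The lower bound then needs its own construction of $2n-1$ schedules. The present proof keeps that construction and replaces all four steps by Lemma 4.1. The algorithm is simpler as well: it takes one minimum of $2n-1$ numbers and updates one account per task, whereas direct evaluation of the recurrence takes $n$ minima of $n$ numbers.

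The ingredients have clear ancestors. The weights $2,\ldots,2,1$ already occur in both bounds of [2], and our tokens are a concrete form of them. Lemma 6.2 of [2], like our Lemma 4.1, bounds the algorithm's counters by off-line costs. The closest algorithm is the balance algorithm of [7], which moves the server whose total distance would be least after the move. If the tokens are viewed as servers and the state of $B$ as the one vacant place, then $B$ is that rule with every state doubled and processing costs added to the distances. Revising only one stored value per step by a one-step lookahead, while keeping it a lower bound on the true cost, is also the idea of Korf's learning real-time A\* [6].

The argument is specific to deterministic algorithms and says nothing about the randomized bounds in [2]. Nor does it replace work functions in the general $k$-server problem. There the balance algorithm is not competitive [7], while a recent preprint of Coester, Koutsoupias, and Zbysiński [5] shows that the work function algorithm is $k$-competitive.
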